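# Screening Trees and the Complexity Value of Logarithmic Barrier Recourse Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing the logarithmic barrier of a multistage linear program over its recourse variables leaves a self-concordant barrier for the first stage feasible set. Its complexity value is usually estimated by the number of inequalities in the scenario tree. We ask how small a reformulation can make the value itself. For a fixed convex body in $\mathbb R^n$, $n\ge2$, with $C^2$ boundary and positive curvature, the least value over all linear formulations of accuracy $\epsilon$ is $\Theta(\ln(1/\epsilon)/\ln\ln(1/\epsilon))$ as $\epsilon\to0$. The lower bound holds for formulations of any size. We also show that every polygon with integer vertices in $[0,H]^2$ has an exact formulation of value $O(\ln H)$, although some such polygons need $H^{1/4-o(1)}$ inequalities. For first stage objectives and a centered start, these values govern the ordinary short step method.

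## 1 Introduction

This paper concerns the complexity value of a barrier recourse function. Let a full-dimensional polytope $P\subset\mathbb R^n$ be the first stage feasible set of a linear program with recourse variables $y$, and let $\rho$ be its barrier recourse function:

$$P=\{x\mid \exists y:\ s_i(x,y)\ge0,\ i=1,\dots,N\},\qquad \rho(x)=\min_y\Big\{d^Ty-\sum_{i=1}^N\ln s_i(x,y)\Big\}.\tag{1}$$

Here the $s_i$ are affine and equality constraints have been eliminated. We assume that the feasible set in $(x,y)$ is bounded and has a point where all $s_i$ are positive. We call $(s,d)$ a *formulation* of $P$. Complete recourse is not assumed, so later stages may induce the constraints of $P$. For instance, $P$ may be a truncated epigraph of an expected recourse cost.

Extending work of Zhao [15], Chen and Mehrotra [4] bound the first stage complexity value by the sum of the values at all nodes of the scenario tree. For (1) with $d=0$ this sum is $N$; see also Nesterov and Nemirovskii [12]. Minimizing the sum over formulations is the extension complexity problem of Yannakakis [14], for which strong lower bounds are known.

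- Every $m$-gon needs $N\ge\log_2m$ (Goemans [8]).
- Generic $m$-gons need $N\ge\sqrt{2m}$, and some $m$-gons with integer vertices in $[0,4m^2]^2$ need $N=\Omega(\sqrt{m/\ln m})$ (Fiorini, Rothvoß and Tiwary [7]).
- An $\epsilon$-approximation of the Euclidean ball needs $N=\Omega(n\ln(1/\epsilon))$, and this order is attained (Ben-Tal and Nemirovski [2]).

Later work in low dimension [3, 9] also counts inequalities.

We ask a different question. *How small can the complexity value of $\rho$ be, if stages and scenarios may be added freely?* To our knowledge this has not been studied. The value can lie below all three bounds. For regular $m$-gons and their sufficiently small perturbations, which include generic $m$-gons, the optimum is $\Theta(\ln m/\ln\ln m)$.

The universal barrier [12] and the Lee–Sidford barrier [10] attain values near $n$ by changing the barrier. We do not improve on these. We keep the plain logarithmic barrier and change the linear program. Deza, Nematollahi and Terlaky [5] showed that added constraints can slow this barrier down, and our result goes in the opposite direction. The construction uses a hierarchy of caps, an idea familiar from polytope membership queries [1]. Each node passes its children a clipped copy of a few slacks, so that distant constraints are screened from the first stage.

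Section 2 gives two elementary bounds. Section 3 constructs the tree and bounds its complexity value. Section 4 proves the lower bounds. Section 5 treats the short step algorithm, and Section 6 lists what remains open.

## 2 Logarithmic Barrier Recourse Functions

### 2.1 The Complexity Value

**Definition 2.1** *The complexity value of a formulation is*
$$\vartheta=\sup\{\nabla\rho(x)^T[\nabla^2\rho(x)]^{-1}\nabla\rho(x)\mid x\in\operatorname{int}P\}.$$
*Its infimum over all formulations of $P$ is denoted by $\vartheta^*(P)$.*

Our upper bounds use $d=0$. Our lower bounds allow any $d$.

Let $F(x,y)$ be the function minimized in (1). A dot denotes the derivative in a direction $(\dot x,\dot y)$. At the optimal $y$ we have $\nabla_yF=0$, and $\nabla^2\rho$ is the Schur complement of $\nabla^2_{yy}F$ in $\nabla^2F$. Hence $\nabla\rho(x)^T\dot x=\dot F$ for every $\dot y$, and

$$\nabla\rho(x)^T[\nabla^2\rho(x)]^{-1}\nabla\rho(x)=\max\Big\{(\nabla\rho(x)^T\dot x)^2\ \Big|\ \sum_i(\dot s_i/s_i)^2\le1\Big\}.\tag{2}$$

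We call the directions in (2) *admissible*. They satisfy $x\pm\dot x\in P$.

By Definition 2.1 the function $e^{-\rho/\vartheta}$ is concave. Therefore, if $x^0$ minimizes $\rho$,

$$\rho((1-t)\bar x+tx^0)\le\rho(x^0)+\vartheta\ln(1/t),\qquad \bar x\in P,\ 0<t\le1.\tag{3}$$

### 2.2 Two Bounds on the Complexity Value

By linear programming duality, an affine function $\ell$ with $\min_P\ell=0$ has a *certificate*, that is, an identity $\ell(x)=\sum_i\lambda_is_i(x,y)$ with $\lambda\ge0$.

**Lemma 2.1** *Every certificate has at most $\vartheta$ nonzero coefficients. In particular, $\vartheta\ge n$.*

**Proof:** Let $\ell(\bar x)=0$ with $\bar x\in P$, and suppose $k$ coefficients are nonzero. Over the point $(1-t)\bar x+tx^0$ the corresponding $k$ slacks are $O(t)$, and the other terms of $F$ are bounded below. Thus $\rho\ge k\ln(1/t)-O(1)$, and (3) gives $k\le\vartheta$. For the second claim, add the certificates of $n$ linearly independent facet inequalities through a vertex. □

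**Lemma 2.2** *Suppose that $d=0$ and that the inequalities come in pairs $-1\le u_i(x,y)\le1$. If every $x\in P$ has a feasible $\tilde y$ at which at most $\kappa$ of the $u_i$ are nonzero, then $\vartheta\le2\kappa$.*

**Proof:** Here $F=\sum_i\beta(u_i)$ with $\beta(u)=-\ln(1-u^2)$. Put
$$\gamma(u)=\frac{\beta'(u)^2}{\beta''(u)}=\frac{2u^2}{1+u^2}\le\min\{1,\ u\beta'(u)\}.$$
Let $u_i$ and $\tilde u_i$ be the values at the optimal $y$ and at $\tilde y$. By the Cauchy–Schwarz inequality, (2) is at most $\sum_i\gamma(u_i)$.

Optimality gives $\sum_i\beta'(u_i)(u_i-\tilde u_i)=0$, and each term is at least $-2|u_i|/(1+|u_i|)\ge-1$. So the terms with $\tilde u_i=0$ sum to at most $\kappa$, and so do their values $\gamma(u_i)$. The other indices contribute at most $\kappa$. □

## 3 Multistage Formulation of a Polytope

From now on $n\ge2$. We write $\alpha\lesssim\beta$ for $\alpha\le C\beta$, where $C$ depends only on $n$ and, when they appear, on the body $K$ and the constant $A_0$. A polytope is *$\eta$-separated* if its unit outer facet normals have pairwise distances at least $\eta$.

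### 3.1 The Screening Tree

Let $P$ be $\eta$-separated with $m$ facets. Fix an integer $q\ge2$ and a constant $A\ge1$ with $A\eta\le1$. Let $J$ be the largest integer with $q^{-J}\ge A\eta$.

**Nodes.** Scale each facet normal to the boundary of $[-1,1]^n$, and assign it to one of the $2n$ faces, which we call *charts*. All charts are treated alike, so consider $\{(1,p)\mid p\in[-1,1]^{n-1}\}$. For $p\in\mathbb R^{n-1}$ put
$$g_p(x)=\max_{x'\in P}\,(1,p)^T(x'-x).$$
This is affine in $x$, nonnegative on $P$, and convex in $p$.

For $j=0,\dots,J$ divide the chart into cubes of half-side $q^{-j}$, and assign each normal to one nested sequence of cubes containing it. The cubes that receive a normal are the nodes of level $j$. They form a tree under inclusion. The level 0 nodes of all charts are children of a root, which holds $x$.

**Gates.** Fix a simplex $\Sigma$ containing $[-2,2]^{n-1}$ in its interior, with $\Sigma=[-3,3]$ if $n=2$. Let $\theta_0>0$ be a lower bound for its barycentric coordinates on $[-2,2]^{n-1}$, and put $D=6/\theta_0$.

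A level $j$ node $v$ with center $p_v$ has the simplex $\Sigma_v=p_v+q^{-j}\Sigma$. Let $\Delta_v(p)$ be the affine interpolant of $p\mapsto g_p(x)$ at the vertices of $\Sigma_v$, minus $g_p(x)$. It is independent of $x$, concave, and nonnegative on $\Sigma_v$. Put $\delta_v=\max_{\Sigma_v}\Delta_v$. This is positive because $g_p$ is not differentiable in $p$ at a facet normal.

The $n$ vertices $p_k$ of $\Sigma_v$ index the *gates* of $v$, and we define
$$\ell_k(x)=1+g_{p_k}(x)/\delta_v,\qquad\text{so that }\ell_k\ge1\text{ on }P.$$
For a facet $i$ whose normal $(1,p_i)$ is assigned to the level $J$ node $v$, put $\ell_i=q\,g_{p_i}/\delta_v$.

Gates and facets are both called *rows*. Let $I(v)$ consist of the gates of the children of $v$, or of the facets of $v$ if $v$ has level $J$. By separation, all the sets $I(v)$ have size at most some $b\lesssim(Aq)^{n-1}$.

**Lemma 3.1** *There is $q_0(n)$ such that, if $q\ge q_0$, then for every node $v$ other than the root and every $i\in I(v)$,*
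$$\ell_i=\Gamma_i\Big(\sum_{k\in v}\theta_{ik}\ell_k-w_i\Big),\qquad\theta_{ik}\ge\theta_0,\quad w_i\le2,\quad\Gamma_i\ge2D.\tag{4}$$

**Proof:** Let $v$ have level $j$. For large $q$ the point $p_i$ lies in $p_v+q^{-j}[-2,2]^{n-1}$. If $\theta_{ik}$ are its barycentric coordinates in $\Sigma_v$, then
$$g_{p_i}=\delta_v\Big(\sum_k\theta_{ik}\ell_k-1-\Delta_v(p_i)/\delta_v\Big).$$
This gives the identity with $w_i\le2$. Here $\Gamma_i=q$ for a facet, and $\Gamma_i=\delta_v/\delta_{v'}$ for a gate of a child $v'$.

By concavity, $\Delta_v$ has Lipschitz constant $\lesssim\delta_vq^j$ on the above cube. Moreover, $\Delta_{v'}$ equals $\Delta_v$ minus its interpolant on $\Sigma_{v'}$. Hence $\delta_{v'}\lesssim\delta_v/q$, and $\Gamma_i\ge2D$ for large $q$. □

Assume $q\ge q_0$. Put $W_{ik}=\Gamma_i\theta_{ik}\ge12$ for $k\in v$ and $i\in I(v)$, and $W_{ik}=0$ for all other pairs.

**The linear program.** Introduce a variable $y_k$ for each gate, and set $y_i=0$ for each facet. Define $s_i=\ell_i(x)-y_i$ for the gates of level 0, and
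$$s_i=\Gamma_i\Big(\sum_{k\in v}\theta_{ik}y_k-w_i\Big)-y_i,\qquad i\in I(v),$$
for the other rows. The constraints are
$$s_i\ge0\ \text{ for every row},\qquad 0\le y_k\le2D\ \text{ for every gate}.\tag{5}$$
Each constraint involves only a node and its parent. So (5) is a multistage linear program with $n$ variables per node and at most $m(J+1)$ nodes besides the root.

One large gate suffices to relax all the rows below its node. Indeed, if the variables of $v$ are nonnegative and $y_k\ge D$ for some $k\in v$, then $\theta_{ik}y_k/2\ge3\ge w_i+1$, and so
$$\Gamma_i\Big(\sum_{l\in v}\theta_{il}y_l-w_i\Big)\ge2D+\tfrac12W_{ik}y_k,\qquad i\in I(v).\tag{6}$$

**Proposition 3.1** *System (5) is a formulation of $P$. For $x\in P$ the point $\tilde y_k=\min\{\ell_k(x),D\}$ is feasible.*

**Proof:** By (4) and induction, (5) implies $y_i\le\ell_i(x)$ for all rows. For the facets this says $x\in P$.

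Conversely, let $x\in P$ and $i\in I(v)$. If $\tilde y_k=\ell_k(x)$ for all $k\in v$, then $s_i=\ell_i(x)-\tilde y_i\ge0$. Otherwise (6) gives $s_i>0$.

For $x\in\operatorname{int}P$, lowering the level $j$ variables by $t_j$, where $0<t_0\ll\dots\ll t_J\ll1$, makes all inequalities strict. □

### 3.2 Complexity Value for Polygons

**Theorem 3.1** *Let $P$ be an $\eta$-separated $m$-gon whose edges have length at least $\eta\operatorname{diam}P$, where $\eta\le1/2$. Then $P$ has a multistage formulation with $d=0$, with $O(m\ln(1/\eta))$ inequalities, and with $\vartheta=O(\ln(1/\eta))$. In particular, $\vartheta^*(P)=O(\ln H)$ for every polygon with integer vertices in $[0,H]^2$, $H\ge2$.*

**Proof:** Normalize $\operatorname{diam}P=1$, and take $q=q_0$ and $A=1$. For a row below level 0, let $\bar s_i$ be the value of $s_i$ when all gate variables equal $D$. By (6), $\bar s_i\ge D$. At level 0 put $\bar s_i=\max_P\ell_i$. Add the inequalities $s_i\le2\bar s_i$ to (5). They hold strictly at $\tilde y$, so we still have a formulation of $P$.

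The inequalities now form pairs. At $\tilde y$, a pair is off its midpoint only if it belongs to level 0 or involves a gate with $\ell_k(x)<D$. Each gate occurs in $O(1)$ pairs. By Lemma 2.2 it suffices to show that $O(\ln(1/\eta))$ nodes of each chart have such a gate.

The slope of $p\mapsto g_p$ jumps by at least $\eta/\sqrt2$ at a facet normal. Hence $\delta_{\min}=\min_v\delta_v\gtrsim\eta^2$. Put $G(p)=g_p(x)+\delta_{\min}$. This function is convex, and $\eta^2\lesssim G\lesssim1$ on $[-4,4]$. Therefore
$$\int_{-4}^4|G'|/G\lesssim\ln(1/\eta).$$

Let $v$ be a level $j$ node with a gate $\ell_k(x)<D$, and let $\sigma$ be the Lipschitz constant of $G$ on $\Sigma_v$. Then $G(p_k)\le D\delta_v\lesssim q^{-j}\sigma$, so $G\lesssim q^{-j}\sigma$ throughout $\Sigma_v$. By convexity, there is an interval of length $q^{-j}$ adjoining one end of $\Sigma_v$ on which $|G'|\ge\sigma$ and $G\le Cq^{-j}|G'|$.

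The intervals obtained from one level lie in $[-4,4]$ and cover each point at most twice. So the number of nodes in question is at most
$$\sum_j2q^j\,\big|\{p\in[-4,4]\mid q^j\le C|G'(p)|/G(p)\}\big|\ \lesssim\ \int_{-4}^4|G'|/G.$$

For integer polygons take $\eta=1/(2H^2)$. □

As an example, take $m$ equally likely integer demands $\xi_k\in[0,H]$, and consider the simple recourse epigraph
$$0\le x\le H,\qquad \sum_k(\xi_k-x)^+\le t\le mH+1.$$
The usual formulation has one recourse variable per scenario. Lemma 2.1, applied to $t\ge0$, shows that its complexity value exceeds $m$. Theorem 3.1 gives $O(\ln(mH+1))$.

### 3.3 Complexity Value for Curved Bodies

Call a convex body $K$ *curved* if its boundary is $C^2$ with positive Gaussian curvature. Its support function $h_K$ is then $C^2$ away from the origin, with $\nabla^2h_K(u)$ positive definite on $u^\perp$. Also, a ball of some radius $r_K>0$ rolls freely inside $K$ [13].

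**Theorem 3.2** *Fix a curved body $K\subset\mathbb R^n$ and $A_0>0$. Let $P$ be an $\eta$-separated polytope with $m$ facets, within Hausdorff distance $A_0\eta^2$ of $K$. Put $L=\ln(1/\eta)$. If $\eta$ is sufficiently small, then $P$ has a multistage formulation with $d=0$, with $O(mL^2)$ inequalities, and with $\vartheta\lesssim L/\ln L$.*

We use a shallower and wider tree. Put
$$q=\lceil L^{1/(4n)}\rceil,\qquad M=\lceil L/\ln q\rceil+1.$$
For small $\eta$ we have $J+1\le M$, $b\le\sqrt M$ and $M\lesssim L/\ln L$. The formulation is (5), with each of the inequalities $y_k\ge0$ and $y_k\le2D$ written $M$ times.

On any fixed bounded set, $p\mapsto g_p(x)$ is within $O(\eta^2)$ of a function whose Hessian is bounded and uniformly positive definite. Hence
$$|t|^2/C-C\eta^2\le g_{p+t}+g_{p-t}-2g_p\le C(|t|^2+\eta^2).\tag{7}$$
For the same reason, we can fix the constant $A$ so large that $q^{-2j}\lesssim\delta_v\lesssim q^{-2j}$ at every level $j\le J$.

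Fix $x\in\operatorname{int}P$. Call a node *active* if it has level 0 or has a gate with $\ell_k(x)\le4D$.

**Lemma 3.2** *The parent of an active node is active or is the root. All gates of an active node satisfy $\ell_k(x)\lesssim1$. In one chart, the active nodes of levels at least $j$ lie within distance $O(q^{-j})$ of each other. In particular, each level has $O(1)$ active nodes.*

**Proof:** If a node has a gate with $\ell_k(x)\ge D$, then (4) and (6) give $\ell_i(x)\ge8D$ for all gates of its children. This proves the first claim.

An active node of level $j$ has a vertex $p$ with $g_p(x)\lesssim q^{-2j}$. Since $g\ge0$, the right inequality of (7) extends this bound to its other vertices. The left inequality, applied at the midpoint of two such vertices, bounds their distance. □

Now let $y$ be optimal for $x$, and let $(\dot x,\dot y)$ be admissible. Then
$$|\dot s_i|\le s_i,\qquad|\dot y_k|\le2D/\sqrt M,\qquad|\dot\ell_i|\le\ell_i(x).\tag{8}$$
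Define
$$f_i=\frac1{s_i},\qquad\nu_k=\frac M{y_k}-\frac M{2D-y_k},\qquad e_i=\ell_i(x)-y_i.$$
The optimality conditions and (4) read
$$f_k=\nu_k+\sum_iW_{ik}f_i,\qquad e_i=s_i+\sum_kW_{ik}e_k.\tag{9}$$

**Lemma 3.3** *Every gate satisfies $-b\le\nu_k\le f_k$. If $v$ is active or is the root, then*
$$\sum_{i\in I(v)}f_ie_i\lesssim M,\qquad\sum_{i\in I(v)}f_i|\dot e_i|\lesssim\sqrt M.\tag{10}$$

**Proof:** The bound $\nu_k\le f_k$ follows from (9). If $y_k\le D$, then $\nu_k\ge0$. Otherwise (6) gives $s_i\ge W_{ik}y_k/2$ for the rows below $k$. Then $W_{ik}f_i\le1$, and (9) gives $\nu_k\ge-b$.

Let $I=I(v)$, and let $\Pi$ be the set of gates on the path from the root to $v$. Then $|\Pi\cup I|\lesssim M$. For a nonnegative vector $\sigma$ indexed by rows, define $E=E(\sigma)$ recursively by $E_i=\sigma_i+\sum_kW_{ik}E_k$. By (8) and (9),
$$E(s)=e,\qquad |\dot e|\le E(|\dot s|)\le e.$$
Substituting the recursion and using $\nu_k\ge-b$, we obtain
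$$\sum_{i\in\Pi\cup I}f_i\sigma_i=\sum_{i\in I}f_iE_i+\sum_{k\in\Pi}\Big(f_k-\sum_{i\in\Pi\cup I}W_{ik}f_i\Big)E_k\ \ge\ \sum_{i\in I}f_iE_i-b\sum_{k\in\Pi}E_k.$$

At $v$ we have $e_k\le\ell_k(x)\lesssim1$. By (9), $e$ falls by a factor of at least 12 at each step toward the root. Thus $b\sum_{k\in\Pi}e_k\lesssim\sqrt M$. Taking $\sigma=s$ gives the first bound in (10). Taking $\sigma=|\dot s|$ gives the second, because admissibility implies $\sum_{\Pi\cup I}|\dot s_i|/s_i\le|\Pi\cup I|^{1/2}$. □

**Proof of Theorem 3.2:** Call $i\in I(v)$ *terminal* if it is a facet or a gate of an inactive node. The quantity $-\nabla\rho(x)^T\dot x$ is the sum of $f_k\dot\ell_k$ over the gates of level 0. Expand this sum through the active nodes, using (9) and $\dot\ell_i=\sum_kW_{ik}\dot\ell_k$. The result is
$$-\nabla\rho(x)^T\dot x=\sum_{v\text{ active}}T_v,\qquad T_v=\sum_{k\in v}\nu_k\dot\ell_k+\sum_{i\in I(v)\text{ terminal}}f_i\dot\ell_i.$$
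We bound $T_v$ in two ways.

*First bound.* For $k\in v$ we have $y_k+e_k\ge1$. If $y_k\ge1/2$, then $\nu_k\le2M$. If $e_k\ge1/2$, then $\nu_k\le f_k\lesssim M$, by (10) at the parent of $v$. A terminal gate has $e_i\ge2D$. Consequently
$$\sum_{k\in v}|\nu_k|+\sum_{i\in I(v)\text{ terminal gate}}f_i\ \lesssim\ M.\tag{11}$$

We now use $\dot\ell=\dot e+\dot y$ together with (8), (10) and (11).

- If $\nu_k\ge0$, then $|\nu_k\dot\ell_k|\le f_k|\dot e_k|+\nu_k|\dot y_k|\lesssim\sqrt M$.
- If $\nu_k<0$, then $|\nu_k\dot\ell_k|\le b\,\ell_k(x)\lesssim\sqrt M$.
- The terminal rows contribute at most $\sum f_i(|\dot e_i|+|\dot y_i|)\lesssim\sqrt M$, since $\dot y_i=0$ for facets.

Hence $|T_v|\lesssim\sqrt M$.

*Second bound.* Fix a chart, and let $v^*$ be one of its active nodes of greatest level $j^*$. By (8) and Lemma 3.2, the affine function $p\mapsto\dot g_p$ is $O(q^{-2j^*})$ at the vertices of $\Sigma_{v^*}$. It is therefore $O(q^{-j-j^*})$ within distance $O(q^{-j})$ of $v^*$, for $j<j^*$.

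Let $v$ be an active node of level $j<j^*$ in this chart. It has no facets. By Lemma 3.2, its gates and the rows of $I(v)$ satisfy $|\dot\ell_i|\lesssim q^{2j+2}q^{-j-j^*}$. So (11) gives $|T_v|\lesssim Mq^{2-(j^*-j)}$.

Each level has $O(1)$ active nodes, so the two bounds give
$$|\nabla\rho(x)^T\dot x|\lesssim\sum_{r\ge0}\min\{\sqrt M,\ Mq^{2-r}\}\lesssim\sqrt M\Big(1+\frac{\ln M}{\ln q}\Big)\lesssim\sqrt M.$$
By (2), $\vartheta\lesssim M$. □

## 4 Lower Bounds on the Complexity Value

### 4.1 A Bound for Formulations of Any Size

A *sunflower* is a family of sets whose pairwise intersections all equal one set, the core. The remaining parts of the sets are the petals. We use the lemma of Erdős and Rado [6]: more than $k!\,r^k$ distinct sets of size at most $k$ contain a sunflower with $r+1$ members.

**Theorem 4.1** *Let $0<\delta\le1/3$. Suppose that affine functions $\ell_1,\dots,\ell_m:P\to[0,1]$ and points $x_1,\dots,x_m\in P$ satisfy*
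$$\ell_a(x_a)\le\delta^2,\qquad\ell_a(x_{a'})\ge\delta\quad(a\ne a').$$
*Then every formulation of $P$ satisfies $\big(9\vartheta\ln(1/\delta)\big)^{4\vartheta}\ge\min\{m,\delta^{-n}\}$.*

**Proof:** Put $L=\ln(1/\delta)$ and $X=\vartheta L$. If $(9X)^4\ge1/\delta$, the claim follows from $\vartheta\ge n$. Assume therefore that $\delta\le(9X)^{-4}$.

Subtract from each $\ell_a$ its minimum on $P$, and replace $x_a$ by $(1-\delta^2)x_a+\delta^2x^0$. Now $\ell_a(x_a)\le2\delta^2$, and $\ell_a(x_{a'})\ge\delta/2$ for $a\ne a'$.

*The slacks.* Scale the slacks to equal 1 at the minimizer of $F$, and let $\omega(t)=t-1-\ln t$. The function $F-\sum_i\omega(s_i)$ is affine and has zero gradient at that minimizer, so it is constant. Let $s^a$ be the optimal slack vector over $x_a$. By (3), $\sum_i\omega(s_i^a)\le2X$.

Since $\omega(t)\ge t/2-1$ and $\omega(t)\ge(t-1)^2/(2\max\{1,t\})$, we get
$$s_i^a\le6X,\qquad\sum_i(s_i^a-1)^2\le24X^2.\tag{12}$$

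*The certificates.* Choose certificates $\ell_a=\sum_i\lambda_{ai}s_i$. Their coefficients sum to $\ell_a(x^0)\le1$. Define
$$Y_a=\{(i,\lfloor\log_2\lambda_{ai}\rfloor)\mid\lambda_{ai}\ge\delta^2\}.$$
By Lemma 2.1, $|Y_a|\le\vartheta$. The second entry of a pair takes at most $5L$ values.

Suppose the sets $Y_a$ form a sunflower for $r\ge2$ indices $a$. For these indices split the certificate into three linear forms in $s$,
$$\ell_a=c_a+p_a+o_a.$$
They collect, respectively, the terms of the core, the terms of the petal, and the terms with $\lambda_{ai}<\delta^2$. For all $a,a'$ in the sunflower,
$$c_a(s^{a'})\le2c_{a'}(s^{a'})\le4\delta^2,\qquad o_a(s^{a'})\le6X^2\delta^2.$$
Thus $p_a(s^{a'})\ge\delta/4$ for $a\ne a'$, and (12) gives $p_a(\mathbf 1)\ge\delta/(24X)$. In particular no petal is empty. The case $r=2$ then shows that $Y_1,\dots,Y_m$ are distinct.

*The size of a sunflower.* Consider the $r\times r$ matrix
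$$B_{aa'}=1-\frac{\ell_a(x_{a'})-c_a(s^{a'})}{p_a(\mathbf 1)}=\Big(1-\frac{p_a(s^{a'})}{p_a(\mathbf 1)}\Big)-\frac{o_a(s^{a'})}{p_a(\mathbf 1)}.$$
By the first expression, its rank is at most $1+n+\vartheta\le3\vartheta$, and $B_{aa}\ge1-48X\delta\ge1/2$.

In the second expression, the bracket is a convex combination of the numbers $1-s_i^{a'}$ over the petal of $a$. Each index $i$ occurs in at most $5L$ petals. The last fraction is at most $144X^3\delta$. By (12),
$$\sum_aB_{aa'}^2\le240LX^2+2r(144X^3\delta)^2.$$
The inequality $(\operatorname{tr}B)^2\le\operatorname{rank}(B)\,\|B\|_F^2$ now gives
$$r^2/4\le720X^3r+6\vartheta(144X^3\delta)^2r^2\le720X^3r+r^2/8.$$
Hence $r\le5760X^3$. By the Erdős–Rado lemma, $m\le(5760\,\vartheta X^3)^\vartheta\le(9X)^{4\vartheta}$. □

### 4.2 The Optimal Complexity Value

Let $\vartheta^*(K,\epsilon)$ be the infimum of $\vartheta^*(P)$ over polytopes $P$ within Hausdorff distance $\epsilon$ of $K$.

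**Theorem 4.2** *For each fixed curved body $K\subset\mathbb R^n$, $n\ge2$,*
$$\vartheta^*(K,\epsilon)=\Theta\Big(\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}\Big)\qquad\text{as }\epsilon\to0.$$
*For regular $m$-gons and their sufficiently small perturbations, $\vartheta^*(P)=\Theta(\ln m/\ln\ln m)$.*

**Proof:** Let $x(u)$ be the boundary point of $K$ with unit normal $u$.

For the upper bound, let $P\supset K$ be the intersection of the supporting halfspaces for a maximal $\eta$-separated set of unit normals. Suppose $x(u)+tu\in P$ with $t\ge0$, and choose a normal $u'$ of the set within distance $\eta$ of $u$. Then
$$t\,u^Tu'\le h_K(u')-x(u)^Tu'\lesssim\eta^2.$$
So Theorem 3.2 applies, with $\eta$ a constant multiple of $\sqrt\epsilon$.

For the lower bound, put
$$\Lambda=\operatorname{diam}K+2,\qquad \delta=\sqrt{2\epsilon/\Lambda},\qquad \sigma=\sqrt{2\Lambda\delta/r_K}.$$
For $\sigma\le1$, a maximal $\sigma$-separated set of unit vectors $u_a$ has at least $\sigma^{1-n}$ elements. Choose $x_a\in P$ within $\epsilon$ of $x(u_a)$, and put $\ell_a(x)=(h_K(u_a)+\epsilon-u_a^Tx)/\Lambda$. The rolling ball gives
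$$h_K(u_a)-u_a^Tx(u_{a'})\ge r_K|u_a-u_{a'}|^2/2.$$
Thus Theorem 4.1 applies. With $L=\ln(1/\epsilon)$ and $\epsilon$ small in terms of $\Lambda$ and $r_K$, it yields $\vartheta\ln(9\vartheta L)\ge nL/C$ for an absolute constant $C$. Hence
$$\vartheta=\Omega\big(nL/\ln(nL)\big).\tag{13}$$

For the polygons, apply (13) and Theorem 3.2 to the unit disc, with $\eta=1/m$, $A_0=6$ and $\epsilon=6/m^2$. □

For the ball we can also control the dependence on the dimension.

**Corollary 4.1** *Let $K$ be the unit ball of $\mathbb R^n$, $n\ge2$, and put $L=\ln(1/\epsilon)$. There are absolute constants $C$ and $\epsilon_0$ such that, for $\epsilon\le\min\{\epsilon_0,1/n\}$,*
$$\frac{nL}{C\ln(nL)}\le\vartheta^*(K,\epsilon)\le\frac{CnL}{\ln L}.$$
*The two bounds have the same order when $L\ge n$.*

**Proof:** The lower bound is (13). For the upper bound, the planar body $K_0=\{(x,t)\mid x^2+((t-1)^+)^3\le t\}$ is curved, and
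$$\{x^2\le t\le1\}\subset K_0\subset\{x^2\le t\}.$$
Take a polygon $P_0\supset K_0$ as in the preceding proof, with accuracy a small constant times $\epsilon/n$. Its formulation has value $\vartheta_0=O(L/\ln L)$.

The system $(x_i,t_i)\in P_0$ for $i=1,\dots,n$, together with $\sum_it_i\le1$, projects onto a polytope between $K$ and $(1+\epsilon)K$. Complexity values are subadditive and do not increase under partial minimization. So this formulation has value at most $n\vartheta_0+1$. □

Theorem 3.1 does not extend to three dimensions.

**Proposition 4.1** *There are polytopes with $m+1$ facets and integer vertices in $[0,4m^2]^3$ for which $\vartheta^*(P)=\Omega(\sqrt{m/\ln m})$.*

**Proof:** Take a pyramid over the integer $m$-gon of [7] quoted in Section 1. The sum of the certificates of the side facets is a certificate, since it vanishes at the apex. By Lemma 2.1, these certificates use at most $\vartheta$ slacks altogether.

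Evaluating them at lifts of the base vertices gives a nonnegative factorization of the slack matrix of the base, with inner dimension at most $\vartheta$. By the theorem of Yannakakis [14], the least such dimension is the extension complexity of the base. □

## 5 A Short Step Algorithm

Consider $\min\{c^Tx\mid x\in P\}$ and a formulation with $d=0$ and complexity value at most $\vartheta$. Algorithm 1 is the usual logarithmic barrier method on the whole linear program, with step length set by $\vartheta$ in place of $N$. It requires no exact solution of recourse problems.

**Algorithm 1** Short step algorithm

> **Initialize.** Given $\mu=\mu^0$ and $z=(x,y)$ at which $c^Tx/\mu+F$ has Newton decrement at most $1/9$.
>
> **while** $\mu>\epsilon$: set $\mu:=\mu/(1+1/(9\sqrt\vartheta))$, and take one full Newton step in $z$ for $c^Tx/\mu+F$.

**Theorem 5.1** *Algorithm 1 stops after $O(1+\sqrt\vartheta\ln(\mu^0/\epsilon))$ Newton steps, for $\epsilon\le\mu^0$. It returns a point of $P$ whose objective value is within $2\vartheta\epsilon$ of the optimum.*

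**Proof:** We use the standard estimates for self-concordant functions [11, Section 4.1]. If the Newton decrement at $z$ is $\lambda<1$, then:

- the minimizer is within local distance $r=\lambda/(1-\lambda)$ of $z$;
- for $r<1$, the local norms at the two points differ by a factor of at most $1/(1-r)$;
- after a Newton step the decrement is at most $r^2$.

At the minimizer $z(\mu)$, the recourse variables are optimal and $c/\mu=-\nabla\rho(x(\mu))$. By (2), the dual local norm of $(c,0)/\mu$ is at most $\sqrt\vartheta$ there, and so at most $\frac87\sqrt\vartheta$ at $z$. The update of $\mu$ therefore raises the decrement to at most $\frac19+\frac8{63}<\frac14$. The Newton step returns it to at most $\frac19$.

Concavity of $e^{-\rho/\vartheta}$ gives $c^Tx(\mu)-\min_Pc^Tx\le\vartheta\mu$. Finally, $|c^T(x-x(\mu))|\le\sqrt\vartheta\,\mu/7$. □

## 6 Conclusions and Future Work

Adding up complexity values over a scenario tree can overestimate the first stage value exponentially, even when the sum is minimized over all formulations. For curved bodies in fixed dimension we have determined the best value a linear formulation can attain. It is unbounded as the accuracy increases, so no linear reformulation makes the logarithmic barrier as good as the universal barrier.

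Three questions remain open. We do not know whether every $m$-gon has value $O(\ln m)$ without a condition on its angles and edges. The bounds for the ball leave a gap when $\ln(1/\epsilon)=n^{o(1)}$. Finally, Theorem 4.1 bounds the complexity value only, and a matching lower bound on the number of Newton steps would need a further argument.

## References

[1] S. Arya, G. D. da Fonseca, and D. M. Mount. Optimal approximate polytope membership. *Proceedings of SODA*, 2017.

[2] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26:193–205, 2001.

[3] A. E. Black, C. Hertrich, S. Kober, and G. Loho. Two linear programs are better than one. arXiv:2610.15909, 2026.

[4] M. Chen and S. Mehrotra. Self-concordant tree and decomposition based interior point methods for stochastic convex optimization problem. Technical Report 2007-04, Northwestern University, 2007.

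[5] A. Deza, E. Nematollahi, and T. Terlaky. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Mathematical Programming*, 113:1–14, 2008.

[6] P. Erdős and R. Rado. Intersection theorems for systems of sets. *Journal of the London Mathematical Society*, 35:85–90, 1960.

[7] S. Fiorini, T. Rothvoß, and H. R. Tiwary. Extended formulations for polygons. *Discrete and Computational Geometry*, 48:658–668, 2012.

[8] M. X. Goemans. Smallest compact formulation for the permutahedron. *Mathematical Programming*, 153:5–11, 2015.

[9] M. Kwan, L. Sauermann, and Y. Zhao. Extension complexity of low-dimensional polytopes. *Transactions of the AMS*, 375:4209–4250, 2022.

[10] Y. T. Lee and A. Sidford. Solving linear programs with $\tilde O(\sqrt{\text{rank}})$ linear system solves. arXiv:1910.08033, 2019.

[11] Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

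[12] Yu. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[13] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, second edition. Cambridge University Press, 2014.

[14] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43:441–466, 1991.

[15] G. Zhao. A log-barrier method with Benders decomposition for solving two-stage stochastic linear programs. *Mathematical Programming*, 90:507–536, 2001.
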